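# Group selection with shrinkage matches every concave regularizer on every design

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured sparse estimators are usually compared through upper bounds on their errors. This paper compares the errors themselves, for an arbitrary fixed design, arbitrary overlap between groups, and an arbitrary regression function. The competitors are all least squares estimators with a penalty that is concave and nondecreasing in the group norms, including group lasso, group SCAD, and group MCP with any weights. For $g$ groups of size at most $p_{\max}$, we show that a single estimator, which selects groups and a ridge parameter for each selected group, has error within a factor $O(\log p_{\max}+\log g)$ of every competitor. No estimator can remove the term $\log g$. Without shrinkage, the worst-case factor is of exact order $p_{\max}+\log g$. We also give a design on which group subset selection with group lasso shrinkage gains this full factor over group subset selection, and more over group lasso, however those two are tuned. The upper bounds follow from a compression theorem: a concave fit with squared error $t\sigma^2$ is close to a ridge fit on $O(t)$ groups.

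## 1 Introduction

Sparse additive models and multiple kernel learning describe a regression function as a sum of a few components, each drawn from its own group of predictors. Many estimators are available for such models. Some select groups, some shrink them, and some do both. Theory says little about how much is at stake in this choice on a particular problem.

Let $y\in\mathbb R^n$ be the response, and let $X_k\in\mathbb R^{n\times p_k}$ hold the predictors in group $k=1,\dots,g$. Groups may overlap. Thompson and Vahid (2021) study the estimator
$$
\min_{\nu}\ \frac12\Big\|y-\sum_kX_k\nu_k\Big\|^2+\sum_k\lambda_{0k}1(\nu_k\ne0)+\sum_k\lambda_{1k}\|\nu_k\|. \tag{1.1}
$$
Dropping the first penalty gives group lasso (Yuan and Lin 2006; Jacob et al. 2009). Dropping the second gives group subset selection ("group subset"). Thompson and Vahid prove that the combination satisfies upper bounds of the kind known for each, and their simulations favor it over group SCAD and group MCP.

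Upper bounds cannot rank estimators, because an estimator may do far better than its bound on a given problem. We therefore ask the question directly. On a fixed design and regression function, by how much can one of these methods outperform selection, and how does the answer change once selection is combined with shrinkage?

We answer it for all concave group regularizers. With $p_{\max}:=\max_kp_k$, the largest factor by which a competitor can have smaller squared error is as follows, apart from an additive term of order $\sigma^2/n$ in the competitor's error.

| Estimator | Upper bound | Lower bound |
|---|---|---|
| Selection alone | $O(p_{\max}+\log g)$ | Same order when $g\ge Cp_{\max}^{12}$, for every tuning |
| Selection with group-specific shrinkage | $O(\log p_{\max}+\log g)$ | Order $\log g$, for every estimator |

Shrinkage thus turns a linear dependence on group size into a logarithmic one. The difference matters most for semiparametric additive models, where a nonlinear group is a spline basis whose size grows with $n$. The second bound is $O(\log(gn))$ for any bases, including full smoothing spline bases. It requires no condition on the dependence between covariates and no smoothness or sparsity of the truth.

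The closest earlier comparisons use either a linear benchmark or an orthogonal design. Foster and George (1994) and Birgé and Massart (2001) show that subset selection is within a logarithmic factor of the best fixed projection. Arlot and Bach (2009) give oracle inequalities for choosing among fixed linear smoothers. Dhillon et al. (2013) compare ridge regression with principal components regression on every problem. Johnson et al. (2015) compare the risks of $\ell_0$ and $\ell_1$ penalization under orthogonality. Our benchmark is the realized error of a nonlinear, possibly discontinuous estimator on any design.

Hastie et al. (2020) and Mazumder et al. (2023) show that shrinkage helps when the signal is weak, and Hazimeh et al. (2023) give error bounds for group subset. Zhang et al. (2017) prove lower bounds for separable penalties on specially constructed designs. Bellec (2018) and van de Geer (2018) bound the error of the lasso from below through compatibility constants and related quantities. To our knowledge, the comparisons in the table are new.

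### 1.1 Organization

Section 2 defines the estimators. Section 3 states the error bounds, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2 Estimators

Write $F(\nu):=\sum_kX_k\nu_k$. The matrices $X_k$ are arbitrary. In particular, any Hilbert norm on a group, such as a Sobolev norm, can be absorbed into $X_k$.

### 2.1 Concave regularizers

**Definition 1.** A *concave regularizer* is a function $R(\nu)=\phi(\|\nu_1\|,\dots,\|\nu_g\|)$, where $\phi:[0,\infty)^g\to[0,\infty]$ is not identically infinite and has the following property. Whenever $\phi(a)<\infty$, there are $w_k\ge0$ such that
$$
\phi(a')\le\phi(a)+\sum_{k:\,a_k>0}w_k(a_k'-a_k)
$$
for all $a'\geq0$ whose support is contained in that of $a$. A *concave estimator* is $\hat f=F(\hat\nu)$, where $\hat\nu$ is a Borel function of $y$ that globally minimizes $\frac12\|y-F(\nu)\|^2+R(\nu)$.

The property holds for every sum of nonnegative, nondecreasing, concave functions of the $a_k$, with jumps at zero allowed. It is preserved under a constraint on the number of active groups. The class therefore contains group lasso, group SCAD, group MCP, group subset, and the penalized and constrained forms of (1.1). The weights are arbitrary and may be chosen with knowledge of the true regression function.

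### 2.2 Selection with group-specific shrinkage

For $\mathcal A\subseteq\{1,\dots,g\}$ and $\tau\in[0,\infty)^{\mathcal A}$, consider
$$
\min_{\nu:\ \nu_k=0\text{ for }k\notin\mathcal A}\ \frac12\|y-F(\nu)\|^2+\frac12\sum_{k\in\mathcal A}\tau_k\|\nu_k\|^2. \tag{2.1}
$$
The fit is $S_{\mathcal A,\tau}y$ for a symmetric matrix $0\preceq S_{\mathcal A,\tau}\preceq I$, and the minimum is $\frac12y^\top(I-S_{\mathcal A,\tau})y$. We call this matrix a *ridge smoother on $|\mathcal A|$ groups*. It is a projection when $\tau=0$.

Let $q\ge1$ be the rank of $(X_1,\dots,X_g)$, and put
$$
L:=\log(egq).
$$
Note that $q\le\min(n,gp_{\max})$. Given the noise variance $\sigma^2$, our estimator is $\tilde f:=S_{\mathcal A,\tau}y$, where $(\mathcal A,\tau)$ solves
$$
\min_{\mathcal A,\tau}\ \frac12\|y-S_{\mathcal A,\tau}y\|^2+\sigma^2\operatorname{tr}S_{\mathcal A,\tau}+128\,\sigma^2L\,|\mathcal A| \tag{2.2}
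$$
to within $\sigma^2$. The first two terms are the criterion of Mallows (1973), and choosing one smoothing parameter per component is standard for additive models (Gu and Wahba 1991). The last term is a group subset penalty whose price per group grows only logarithmically with group size.

## 3 Error bounds

### 3.1 Setup

We observe $y=f^0+\varepsilon$, where $f^0\in\mathbb R^n$ is arbitrary and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. The design is fixed. The symbols $C$ and $c$ denote positive numerical constants that may change between appearances.

### 3.2 Compression of concave estimators

The first theorem says that a concave estimator can be stable only if a ridge smoother on few groups nearly reproduces it.

**Theorem 1.** *Let $\hat f$ be a concave estimator. Fix $f\in\mathbb R^n$ and $\delta\in(0,1]$, and put*
$$
t:=\|\hat f-f\|^2/\sigma^2+\log(e/\delta).
$$
*With probability at least $1-\delta$, there is a data-dependent ridge smoother $S$ on at most $Ct$ groups such that*
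$$
\|Sy-\hat f\|^2\le C\sigma^2Lt.
$$

The proof, in Appendix A.1, studies the matrix $A$ whose columns are the fitted components $X_k\hat\nu_k$. It has three steps.

1. A degrees-of-freedom argument shows that $O(Lt)$ columns suffice. The degrees of freedom spent within groups appear on both sides and cancel, which removes the linear dependence on $p_{\max}$.
2. The effective dimension $\operatorname{tr}[A^\top A(I+A^\top A)^{-1}]$ is $O(t)$. This is the main step. It rests on a dimension-free property of approximate subgradients under the Gaussian measure (Lemma 4).
3. A nonnegative reweighting then removes all but $O(t)$ columns. Reweighting components amounts to changing their ridge parameters.

### 3.3 Bound for selection with shrinkage

**Theorem 2.** *Let $\hat f_1,\dots,\hat f_M$ be concave estimators and $\delta\in(0,1]$. With probability at least $1-\delta$, the estimator (2.2) satisfies*
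$$
\frac1n\|\tilde f-f^0\|^2\le CL\left[\min_{j\le M}\frac1n\|\hat f_j-f^0\|^2+\frac{\sigma^2\log(eM/\delta)}n\right]. \tag{3.1}
$$
*Moreover, for every concave estimator $\hat f$ with finite risk,*
$$
\operatorname E\|\tilde f-f^0\|^2\le6\|\operatorname E\hat f-f^0\|^2+CL\left(\operatorname E\|\hat f-\operatorname E\hat f\|^2+\sigma^2\right). \tag{3.2}
$$

The proof is in Appendix A.2. The estimator $\tilde f$ does not depend on the competitors. The minimum in (3.1) is taken after the noise is realized, so it covers any way of tuning over a fixed grid, including cross-validation and an oracle that sees $f^0$. Inequality (3.2) shows that the logarithm multiplies only the competitor's variance.

The term $\log g$ cannot be avoided. Take $X=I$ with singleton groups, and let $f^0$ have one nonzero coordinate. Least squares on that coordinate is a concave estimator with risk $\sigma^2$. Every estimator has risk at least $c\sigma^2\log g$ for some such $f^0$, by Fano's inequality (see also Foster and George 1994). Hence $L$ has the optimal order whenever $\min(n,p_{\max})$ is at most polynomial in $g$.

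### 3.4 Bounds for selection without shrinkage

Put $\Lambda:=p_{\max}+\log g$.

**Theorem 3.** *Let $\hat f_{\rm GS}$ be the group subset fit, that is, (1.1) with $\lambda_{1k}=0$ and $\lambda_{0k}=257\sigma^2\Lambda$. Then (3.1) holds with $\hat f_{\rm GS}$ in place of $\tilde f$ and $\Lambda$ in place of $L$.*

Appendix A.3 gives the proof. For groups of bounded size, no concave regularizer improves on selection by more than $O(\log g)$. For large groups the factor is much bigger, and the next theorem shows that it is attained.

**Theorem 4.** *Let $d\ge1$ and $g\ge Cd^{12}$, and put $\Lambda=d+\log g$. There are a sample size $n$, a vector $f^0$, and $g$ groups of size $d$ with $X_k^\top X_k=I$ for which the following hold together with probability at least $0.9$. All penalty weights are common to the groups.*

1. *For a fixed pair $(\lambda_0,\lambda_1)$, estimator (1.1) satisfies $\|\hat f-f^0\|^2\le C\sigma^2\Lambda^3$.*
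2. *Every group subset fit, penalized or constrained and with any tuning, satisfies $\|\hat f-f^0\|^2\ge c\sigma^2\Lambda^4$.*
3. *Every group lasso fit, with any tuning, satisfies $\|\hat f-f^0\|^2\ge c\sigma^2\Lambda^6$.*

The construction is in Appendix A.4. It shows that the estimator of Thompson and Vahid can beat both of its special cases at once, and that it can beat group subset by the largest factor Theorem 3 permits.

The gain in $d$ comes from correlation between groups. Strong shrinkage leaves a residual along a factor shared by the active groups. That residual points each group toward its signal direction and suppresses its other $d-1$ directions. The resulting bias is paid once, while the variance is saved in every group.

## 4 Concluding remarks

Selecting groups and shrinking each one linearly achieves, up to a logarithmic factor, whatever any concave group regularizer achieves on any fixed-design problem. Selection alone can lose a factor as large as the group size.

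The results are statistical. Problem (2.2) is combinatorial, and we give no fast algorithm for it. Nonconvex competitors are taken at their global minimizers. The proofs use Gaussian noise of known variance, and the constants are large and have not been optimized. We do not know whether the term $\log p_{\max}$ is needed, or whether similar comparisons hold for logistic loss.

## Appendix A Error bounds

We rescale so that $\sigma=1$. All fits lie in a fixed $q$-dimensional subspace. For Theorems 1–3, we condition on the noise orthogonal to this subspace and project all vectors onto it. This subtracts the same constant from every squared error, so it suffices to treat $n=q$.

We use the tail bound $\operatorname P(\chi^2_d>2d+3x)\le e^{-x}$, which follows from Laurent and Massart (2000, Lemma 1). Mutual information is written $\mathsf I$.

### A.1 Proof of Theorem 1

#### Structure of minimizers

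Define
$$
Q(\nu;z):=\langle z,F(\nu)-f\rangle-\tfrac12\|F(\nu)-f^0\|^2-R(\nu),\qquad V(z):=\sup_\nu Q(\nu;z).
$$
Equivalently,
$$
Q(\nu;z)=\tfrac12\|z\|^2+\langle z,f^0-f\rangle-\left[\tfrac12\|f^0+z-F(\nu)\|^2+R(\nu)\right]. \tag{A.1}
$$
Thus $V$ is finite and convex, and the minimizers in Definition 1 are the maximizers of $Q(\cdot\,;\varepsilon)$.

For a minimizer $\nu$, let $\mathcal A:=\{k:\nu_k\neq0\}$ and $N:=|\mathcal A|$. Let $A$ have columns $X_k\nu_k$ for $k\in\mathcal A$. Put $\theta:=F(\nu)-f$ and $u:=y-F(\nu)$. The first part of the next lemma is the familiar adaptive ridge representation (Grandvalet 1998).

**Lemma 1.** *There is $\tau\in[0,\infty)^{\mathcal A}$ such that $X_k^\top u=\tau_k\nu_k$ for $k\in\mathcal A$. With $S=S_{\mathcal A,\tau}$, we have $F(\nu)=Sy$ and*
$$
V(\varepsilon+z)\ge V(\varepsilon)+\langle\theta,z\rangle+\tfrac12z^\top Sz\quad\text{for all }z. \tag{A.2}
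$$
*For $\xi\in[-1,1]^{\mathcal A}$, the coefficients $\nu^\xi_k:=(1+\xi_k)\nu_k$ satisfy*
$$
Q(\nu^\xi;z)\ge V(\varepsilon)+\langle\theta+A\xi,z-\varepsilon\rangle-\tfrac12\|A\xi\|^2\quad\text{for all }z. \tag{A.3}
$$

*Proof.* Take $w_k$ from Definition 1 and put $\tau_k=w_k/\|\nu_k\|$. For $\nu'$ supported in $\mathcal A$,
$$
R(\nu')-R(\nu)\le\sum_{k\in\mathcal A}w_k(\|\nu'_k\|-\|\nu_k\|)\le\frac12\sum_{k\in\mathcal A}\tau_k(\|\nu_k'\|^2-\|\nu_k\|^2).
$$
Hence $\nu$ solves (2.1), which gives the normal equations and $F(\nu)=Sy$. At any response $y'$, the infimum of the penalized objective is at most
$$
\tfrac12y'^\top(I-S)y'+R(\nu)-\tfrac12\sum_k\tau_k\|\nu_k\|^2,
$$
with equality at $y'=y$. Substitution into (A.1) gives (A.2).

The normal equations give $\langle u,X_k\nu_k\rangle=w_k\|\nu_k\|$, so $R(\nu^\xi)\le R(\nu)+\langle u,A\xi\rangle$. The squared loss changes by $-\langle u,A\xi\rangle+\frac12\|A\xi\|^2$. This proves (A.3) at $z=\varepsilon$. Both sides are affine in $z$ with the same slope. ∎

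Suppose $A\xi=0$ for some $\xi\ne0$. Scale $\xi$ so that $\|\xi\|_\infty=1$ and some entry is $-1$. By (A.3), $\nu^\xi$ is a minimizer with the same fit and fewer active groups. Repeating this step, with $\xi$ found by Gaussian elimination, is a Borel operation. From now on we assume that $A$ has rank $N$.

#### Number of active groups

For a ridge smoother $S$ and a real number $a$, put
$$
\theta_S:=Sy-f,\qquad\psi_a(S):=-\tfrac12\log\det(I-2aS+4a^2S^2).
$$

**Lemma 2.** *Fix $|a|\ge1/16$ and $x\ge1$. With probability at least $1-3e^{-x}$, for every $N\ge0$ and every ridge smoother $S$ on $N$ groups,*
$$
a\langle\varepsilon,\theta_S\rangle\le4a^2\|\theta_S\|^2+\psi_a(S)+8NL+Ca^2x. \tag{A.4}
$$

*Proof.* Write $\theta_S=S\varepsilon-b_S$, where $b_S:=f-Sf^0$. For fixed $S$, the function
$$
-\tfrac12\|\varepsilon\|^2+a\langle\varepsilon,\theta_S\rangle-2a^2\|\theta_S\|^2=-\tfrac12\|\varepsilon-a\theta_S\|^2-\tfrac32a^2\|\theta_S\|^2
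$$
is a nonpositive quadratic in $\varepsilon$ with Hessian $-(I-2aS+4a^2S^2)\prec0$. Integrating its exponential gives
$$
\operatorname E\exp\left(a\langle\varepsilon,\theta_S\rangle-2a^2\|\theta_S\|^2\right)\le e^{\psi_a(S)}. \tag{A.5}
$$

We next cover the pairs $(S,b_S)$ with $\|b_S\|\le10\sqrt q$. Fix a set of $N\ge1$ groups. When all $\tau_k>0$, put $\eta_k=1/\tau_k$, so that
$$
I-S=\Big(I+\sum_k\eta_kX_kX_k^\top\Big)^{-1}.
$$
Each entry of $(S,b_S)$ is a ratio of polynomials in $\eta$ of degree at most $q$, with a common positive denominator. Comparing every entry with every multiple of $q^{-2}$ in $[-11q,11q]$ amounts to taking the signs of $m\le46q^5$ polynomials of degree at most $q$.

By Warren (1968), such polynomials in $N\le m$ variables have at most $(8eqm/N)^N$ sign patterns in $\{-,0,+\}^m$ (Goldberg and Jerrum 1995, Corollary 2.1). If $N>m$, there are at most $3^N$. The pairs with entries in $[-11q,11q]$ therefore lie in at most $(e^7q^6)^N$ closed cubes of side $q^{-2}$.

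These cubes also cover the pairs with $\|b_S\|\le10\sqrt q$ and some $\tau_k=0$. Indeed, $S_{\mathcal A,\tau+\alpha\mathbf 1}\to S_{\mathcal A,\tau}$ as $\alpha\downarrow0$, because the minima in (2.1) converge.

Choose one smoother from each cube. Over all sets of $N$ groups, there are at most $e^{7NL}$ representatives. For $N=0$, use $S=0$. By (A.5) and a union bound, with probability at least $1-2e^{-x}$, all representatives $S'$ satisfy
$$
a\langle\varepsilon,\theta_{S'}\rangle\le2a^2\|\theta_{S'}\|^2+\psi_a(S')+8NL+x. \tag{A.6}
$$
We also assume $\|\varepsilon\|^2\le2q+3x$, which fails with probability at most $e^{-x}$.

For any $S$, we have $-\psi_a(S)\le q(|a|+2a^2)$ and $a\langle\varepsilon,\theta_S\rangle\le a^2\|\theta_S\|^2+\|\varepsilon\|^2/4$. Since $|a|\ge1/16$,
$$
a\langle\varepsilon,\theta_S\rangle-\psi_a(S)\le a^2\|\theta_S\|^2+146a^2q+x.
$$
This proves (A.4) if $x\ge q$ or $\|\theta_S\|^2\ge49q$.

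Otherwise $\|\varepsilon\|^2\le5q$ and $\|b_S\|\le10\sqrt q$. The representative $S'$ of $S$ then satisfies $\|S-S'\|_{\rm op}\le1/q$ and $\|\theta_S-\theta_{S'}\|\le4/\sqrt q$. The function $s\mapsto\frac12\log(1-2as+4a^2s^2)$ is $2|a|$-Lipschitz, so Weyl's inequality gives $|\psi_a(S)-\psi_a(S')|\le2|a|$. Substituting these estimates into (A.6) proves (A.4). ∎

**Lemma 3.** *For $x\ge1$, the number of active groups satisfies $N\le CL(\|\theta\|^2+x)$ with probability at least $1-4e^{-x}$.*

*Proof.* By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion almost everywhere (Evans and Gariepy 1992, Section 6.4). Let $H$ be the Hessian of $V$ at such a point $\varepsilon$. By (A.2), $\nabla V(\varepsilon)=\theta$ and $H\succeq S$.

Let $P$ project onto the columns of $A$. For small $z$, apply (A.3) at $\varepsilon+z$ with $A\xi=Pz$. This gives $H\succeq P$. If $\gamma_1\ge\dots\ge\gamma_q$ are the eigenvalues of $S$, it follows that
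$$
\log\det(I+H)\ge N\log2+\sum_{i>N}\log(1+\gamma_i).
$$

We use the change-of-variables inequality for monotone shifts (see Üstünel and Zakai 2000):
$$
\operatorname E\left[\det(I+H)\exp\left(-\langle\varepsilon,\theta\rangle-\tfrac12\|\theta\|^2\right)\right]\le1.
$$
For smooth $V$, it holds because $z\mapsto z+\nabla V(z)$ is injective. In general, convolve $V$ with a compactly supported mollifier. The gradients and Hessians converge wherever $V$ has a second-order expansion, so Fatou's lemma applies. Thus, with probability at least $1-e^{-x}$,
$$
N\log2+\sum_{i>N}\log(1+\gamma_i)\le\langle\varepsilon,\theta\rangle+\tfrac12\|\theta\|^2+x. \tag{A.7}
$$

Now take $a=32L$. For $s\ge0$, Taylor's theorem gives $(1+s)^{-2a}\le1-2as+4a^2s^2$, and the right side is at least $3/4$. Hence
$$
\psi_a(S)\le N+a\sum_{i>N}\log(1+\gamma_i).
$$
Since $\theta=\theta_S$, Lemma 2 yields
$$
\langle\varepsilon,\theta\rangle\le128L\|\theta\|^2+\sum_{i>N}\log(1+\gamma_i)+\frac{9N}{32}+CLx.
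$$
The sums cancel when this is inserted into (A.7), and $\log2>9/32$. ∎

#### Effective dimension

The next lemma says that if $\theta+h$ and $\theta-h$ are both approximate subgradients and $\theta$ is small, then little information is needed to predict $h$. It was suggested by the correlation inequality for convex functions of Hu (1997). The proof combines an energy increment argument, in the style of Frieze and Kannan (1999), with the following result.

*Föllmer's theorem* (Föllmer 1985; Lehec 2013). Let $\varepsilon$ have relative entropy $K<\infty$ with respect to $\mathcal N(0,I)$. For $t\in[0,1]$, let $B_t$ be $t\varepsilon$ plus an independent Brownian bridge, and put
$$
v_t:=\frac{\operatorname E[\varepsilon\mid B_{[0,t]}]-B_t}{1-t}.
$$
Then $B_t-\int_0^tv_{t'}\,dt'$ is a standard Brownian motion, and $\operatorname E\int_0^1\|v_t\|^2dt=2K$.

**Lemma 4.** *Let $0<r\le\rho$ and $s_0\ge1$. Let $\omega=(\varepsilon,\theta,h)$ be a triple of random vectors in $\mathbb R^q$ with $\|\theta\|\le r$ and $\|h\|\le\rho$. Suppose $\varepsilon$ has relative entropy at most $r^2$ with respect to $\mathcal N(0,I)$. Suppose also that a fixed convex $2\rho$-Lipschitz function $W$ satisfies, almost surely and for both signs,*
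$$
W(z)\ge W(\varepsilon)+\langle\theta\pm h,z-\varepsilon\rangle-\rho^2/2\quad\text{for all }z. \tag{A.8}
$$
*Then, on an extension of the probability space, there is a finite-valued $Y$ with*
$$
\mathsf I(\omega;Y)\le4s_0^2\rho^2,\qquad\operatorname E\|h-\operatorname E[h\mid Y]\|^2\le32\rho^2/s_0+50r\rho.
$$

*Proof.* **Step 1: nested summaries.** Put $U^\pm:=\theta\pm h$ and $U:=(U^+,U^-)$, so that $\|U\|^2\le4\rho^2$. Let $s_l:=2^ls_0$. Fix a finite quantization $U^*$ of $U$ with $\|U-U^*\|^2\le r\rho$. Choose $J\geq1$ so that the entropy of $U^*$ is at most $s_J^2r\rho$. Then choose $\iota>0$ with $\iota^2+16J\rho\iota\le2r\rho$.

Let $Y_{-1}$ be constant. For $l=0,\dots,J$, consider all finite-valued, possibly randomized variables $Y$ that determine $Y_{l-1}$. Among them choose $Y_l$ to maximize
$$
\operatorname E\|\operatorname E[U\mid Y]\|^2-\mathsf I(\omega;Y)/s_l^2
$$
to within $\iota^2$, and to do at least as well as $Y=Y_{l-1}$. Define
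$$
(G_l^+,G_l^-):=\operatorname E[U\mid Y_l]-\operatorname E[U\mid Y_{l-1}],\qquad d_l^2:=\operatorname E\|G_l^+\|^2+\operatorname E\|G_l^-\|^2.
$$
Then $\sum_ld_l^2\le4\rho^2$. Comparison with $Y_{l-1}$ gives
$$
\mathsf I(\omega;Y_l\mid Y_{l-1})\le s_l^2d_l^2. \tag{A.9}
$$
Comparison with $(Y_l,Y')$ gives, for every finite-valued $Y'$,
$$
\operatorname E\|\operatorname E[U\mid Y_l,Y']-\operatorname E[U\mid Y_l]\|^2\le\mathsf I(\omega;Y'\mid Y_l)/s_l^2+\iota^2. \tag{A.10}
$$
Taking $l=J$ and $Y'=U^*$ shows that
$$
\operatorname E\|U-\operatorname E[U\mid Y_J]\|^2\le2r\rho+\iota^2. \tag{A.11}
$$

**Step 2: decoupling the noise.** Construct $B$ with a bridge independent of $(\omega,Y_J)$. For $l=-1,\dots,J$, put
$$
v_t^l:=\frac{\operatorname E[\varepsilon\mid B_{[0,t]},Y_l]-B_t}{1-t},\qquad\varepsilon^l:=\varepsilon-\int_0^1v^l_t\,dt.
$$
Write $\|v\|_*^2:=\operatorname E\int_0^1\|v_t\|^2dt$, and let $K\le r^2$ be the relative entropy of $\varepsilon$. Apply Föllmer's theorem conditionally on $Y_l$. It shows that $\varepsilon^l$ is standard Gaussian and independent of $Y_l$, and that $\|v^l\|_*^2=2K+2\mathsf I(\varepsilon;Y_l)$.

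For each $t$, the sequence $v_t^l$ is a martingale in $l$. Hence $v^{-1}$ and the increments $v^l-v^{l-1}$ are mutually orthogonal. By (A.9),
$$
\|v^{-1}\|_*^2\le2r^2,\qquad\|v^l-v^{l-1}\|_*^2=2\mathsf I(\varepsilon;Y_l\mid Y_{l-1})\le2s_l^2d_l^2.
$$
Expand $\sum_{l=1}^Jv^l/s_{l-1}$ in these orthogonal terms. The coefficient of $v^{-1}$ is at most $2$, and that of $v^j-v^{j-1}$ is at most $4/s_j$. Therefore
$$
\Big\|\sum_{l=1}^J\frac{v^l}{s_{l-1}}\Big\|_*^2\le8r^2+32\sum_jd_j^2\le(12\rho)^2. \tag{A.12}
$$
The Lipschitz property also gives, for every $l$,
$$
\operatorname EW(\varepsilon^l)=\operatorname EW(\varepsilon^{-1})\le\operatorname EW(\varepsilon)+2\sqrt2\,r\rho\le\operatorname EW(\varepsilon)+3\rho^2. \tag{A.13}
$$

**Step 3: one scale.** Fix $l\ge1$ and a sign. Write $G=G_l^\pm$, $d^2=\operatorname E\|G\|^2$, and $s=s_{l-1}$. Put
$$
Z:=\varepsilon^l+sG,\qquad\bar G:=\operatorname E[G\mid Z,Y_{l-1}].
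$$
The vector $z:=\varepsilon^l+s(G-\bar G)$ equals $\operatorname E[\varepsilon^l\mid Z,Y_{l-1}]$. Jensen's inequality therefore gives $\operatorname EW(z)\le\operatorname EW(\varepsilon^l)$. Insert this $z$ into (A.8) and use (A.13) to obtain
$$
s\operatorname E\langle U^\pm,G-\bar G\rangle\le4\rho^2+\operatorname E\Big\langle U^\pm,\int_0^1v_t^l\,dt\Big\rangle. \tag{A.14}
$$

We have $\operatorname E\langle U^\pm,G\rangle=d^2$. To bound the term with $\bar G$, use fresh randomness to draw $G'$ from the conditional law of $G$ given $(Z,Y_{l-1})$. Then $G'$ is finite-valued, and $(G',Z,Y_{l-1})$ has the law of $(G,Z,Y_{l-1})$. Data processing and the Gaussian channel bound give
$$
\mathsf I(\omega;G'\mid Y_{l-1})\le\mathsf I(Z;G'\mid Y_{l-1})=\mathsf I(Z;G\mid Y_{l-1})\le s^2d^2/2.
$$
The last step uses the independence of $\varepsilon^l$ and $(G,Y_{l-1})$. Since $\operatorname E[G'\mid Y_{l-1}]=0$, inequality (A.10) at level $l-1$ yields
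$$
\begin{aligned}
\operatorname E\langle U^\pm,\bar G\rangle=\operatorname E\langle U^\pm,G'\rangle&=\operatorname E\big\langle\operatorname E[U^\pm\mid Y_{l-1},G']-\operatorname E[U^\pm\mid Y_{l-1}],\,G'\big\rangle\\
&\le d\,(d/\sqrt2+\iota).
\end{aligned}
$$
Now add (A.14) over the two signs. Using $U^++U^-=2\theta$ and $1-1/\sqrt2>1/4$, we get
$$
\frac{d_l^2}4\le4\rho\iota+\frac{8\rho^2}{s_{l-1}}+2\operatorname E\Big\langle\theta,\int_0^1\frac{v_t^l}{s_{l-1}}\,dt\Big\rangle.
$$

**Step 4: all scales.** Sum over $l=1,\dots,J$, and only then apply Cauchy–Schwarz and (A.12). The result is
$$
\sum_{l=1}^Jd_l^2\le16J\rho\iota+64\rho^2/s_0+96r\rho.
$$
Adding (A.11) gives $\operatorname E\|U-\operatorname E[U\mid Y_0]\|^2\le64\rho^2/s_0+100r\rho$. The left side is at least $2\operatorname E\|h-\operatorname E[h\mid Y_0]\|^2$. Take $Y=Y_0$, whose information is bounded by (A.9). ∎

Define $D(A):=\operatorname{tr}[A^\top A(I+A^\top A)^{-1}]$. When $D(A)$ is large, there is a perturbation $A\xi$ that is hard to predict. We construct it with the cosine density from the van Trees inequality (Gill and Levit 1995).

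**Lemma 5.** *Suppose $D(A)\ge D_0\ge\max(640,7\rho^2)$. There is a random $\xi\in[-1,1]^N$, with law depending measurably on $A$, such that $h=A\xi$ satisfies*
$$
\|h\|\le\rho,\qquad\operatorname E\|h\|^2\ge\rho^2/4,\qquad\log\operatorname Ee^{\langle z,h\rangle}\le\frac{7\rho^2}{2D_0}\|z\|^2\quad\text{for all }z.
$$

*Proof.* Let $\xi^0$ have the density $e^{-\Psi}$ on $(-1,1)^N$ that is proportional to $e^{-\|A\xi\|^2/2}\prod_k\cos^2(\pi\xi_k/2)$. Then
$$
\nabla^2\Psi=A^\top A+\frac{\pi^2}2\operatorname{diag}\big(\sec^2(\pi\xi_k/2)\big).
$$
Marginals of log-concave functions are log-concave. Hence the density of $\xi_k^0$ is $\cos^2(\pi x/2)\varrho(x)$, with $\varrho$ even and nonincreasing on $[0,1)$. Chebyshev's association inequality gives
$$
\operatorname E\sec^2(\pi\xi^0_k/2)=\frac{\int_0^1\varrho(x)\,dx}{\int_0^1\varrho(x)\cos^2(\pi x/2)\,dx}\le2.
$$

The density and its gradient vanish on the boundary. Integration by parts gives $\operatorname E[\xi^0\nabla\Psi^\top]=I$ and
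$$
\operatorname E[\nabla\Psi\nabla\Psi^\top]=\operatorname E\nabla^2\Psi\preceq A^\top A+\pi^2I.
$$
By the matrix Cauchy–Schwarz inequality, $\operatorname E[\xi^0\xi^{0\top}]\succeq(A^\top A+\pi^2I)^{-1}$. Thus
$$
v:=\operatorname E\|A\xi^0\|^2\ge D(A)/\pi^2\ge D_0/10\ge64.
$$

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}\varphi\le\operatorname E[\nabla\varphi^\top(\nabla^2\Psi)^{-1}\nabla\varphi]$ for smooth $\varphi$ when $\nabla^2\Psi\succ0$. Here $A(\nabla^2\Psi)^{-1}A^\top\preceq I$. It follows that $\operatorname{Var}\|A\xi^0\|^2\le4v$, so $\|A\xi^0\|^2\in[v/2,3v/2]$ with probability at least $3/4$.

The same inequality bounds the variance of $\langle z,A\xi^0\rangle$ by $\|z\|^2$ under every exponential tilt. Since $\xi^0$ is symmetric, $\log\operatorname Ee^{\langle z,A\xi^0\rangle}\le\|z\|^2/2$.

Put $\xi:=\alpha\xi^0\,1(\|A\xi^0\|^2\le3v/2)$, where $\alpha^2:=2\rho^2/(3v)\le7\rho^2/D_0\le1$. The first two claims follow directly. By symmetry, the moment generating function is the mean of a hyperbolic cosine, which truncation cannot increase. This gives the third claim. ∎

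**Lemma 6.** *For $x\ge1$, the fitted components satisfy $D(A)\le C(\|\theta\|^2+x)$ with probability at least $1-2e^{-x}$.*

*Proof.* Fix $r\ge1$. Put $\rho=800r$, $s_0=512$, and $D_0=500s_0^2\rho^2$. We claim that the event
$$
\mathcal E:=\{\|\theta\|\le r,\ D(A)\ge D_0\}
$$
has probability less than $e^{-r^2}$.

Suppose not. Draw $\varepsilon$ from the Gaussian law conditioned on $\mathcal E$. Its relative entropy is $-\log\operatorname P(\mathcal E)\le r^2$. Given $\varepsilon$, draw $h=A\xi$ as in Lemma 5. Define
$$
W(z):=\sup\{Q(\nu;z):\|F(\nu)-f\|\le2\rho\}.
$$
This function is finite, convex, and $2\rho$-Lipschitz, and it equals $V$ on $\mathcal E$. Both $\nu^{\xi}$ and $\nu^{-\xi}$ are feasible in its definition, so (A.3) implies (A.8). Let $Y$ be given by Lemma 4.

Apply the variational formula for relative entropy to the last bound of Lemma 5, conditionally on $\varepsilon$. It gives
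$$
\operatorname E\|\operatorname E[h\mid Y]\|^2\le\operatorname E\|\operatorname E[h\mid\varepsilon,Y]\|^2\le\frac{14\rho^2}{D_0}\,\mathsf I(h;Y\mid\varepsilon)\le\frac{56s_0^2\rho^4}{D_0}<\frac{\rho^2}8.
$$
Lemma 4 also gives $\operatorname E\|h-\operatorname E[h\mid Y]\|^2\le\rho^2/8$. Together these contradict $\operatorname E\|h\|^2\ge\rho^2/4$, which proves the claim.

Apply the claim with $r^2=x+j$ for all integers $j\ge0$. The total failure probability is at most $2e^{-x}$. The choice $j=\lceil\|\theta\|^2\rceil$ gives the result. ∎

#### Removing groups

The last lemma is a form of Maurey's sparsification (Pisier 1981) that preserves some linear constraints exactly, as in iterated rounding (Bansal 2019).

**Lemma 7.** *Let $m\ge\max(1,D(A))$ be an integer. There is $\zeta\in[0,\infty)^N$ with at most $7m$ nonzero entries and $\|A(\zeta-\mathbf 1)\|^2\le4N$.*

*Proof.* If $N\le m$, take $\zeta=\mathbf 1$. Otherwise put $b=N/m$. Let $\Pi$ project onto the left singular vectors of $A$ with singular value at least one. Let $T:=(I-\Pi)A$ have columns $T_k$. Then $\operatorname{rank}\Pi\le2m$ and $\sum_k\|T_k\|^2\le2m$.

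Consider the polytope of $\zeta\in[0,b]^N$ with $\Pi A(\zeta-\mathbf 1)=0$ and $\sum_k\zeta_k=N$. It contains $\mathbf 1$ and involves at most $3m$ independent equations. Over this polytope, minimize
$$
\Phi(\zeta):=\|T(\zeta-\mathbf 1)\|^2+2\sum_k\|T_k\|^2\zeta_k(b-\zeta_k).
$$
Choose a minimizer for which $\mathcal J:=\{k:0<\zeta_k<b\}$ is smallest.

Suppose $|\mathcal J|>6m$. The solutions of the homogeneous equations that are supported on $\mathcal J$ form a space of dimension greater than $|\mathcal J|/2$. This space contains some $z\ne0$ with
$$
\|Tz\|^2\le2\sum_k\|T_k\|^2z_k^2.
$$
Indeed, if the form $\sum_k\|T_k\|^2z_k^2$ is degenerate on the space, take a null vector. Otherwise take an orthonormal basis for the form. The values of $\|Tz\|^2$ on this basis sum to at most the squared Frobenius norm of the normalized nonzero columns in $\mathcal J$. That is at most $|\mathcal J|$, so some basis vector works.

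The function $\Phi$ is concave along $z$. Moving to an endpoint of the feasible segment therefore shrinks $\mathcal J$ without increasing $\Phi$, a contradiction.

Thus $|\mathcal J|\le6m$, and at most $N/b=m$ entries equal $b$. Finally,
$$
\|A(\zeta-\mathbf 1)\|^2\le\Phi(\zeta)\le\Phi(\mathbf 1)\le4bm=4N.\qquad∎
$$

*Proof of Theorem 1.* Take $x=\log(6/\delta)$. By Lemmas 3 and 6, with probability at least $1-\delta$ we have $N\le CLt$ and $D(A)\le Ct$. Lemma 7 gives $\zeta\ge0$ with support $\mathcal A'$ such that $|\mathcal A'|\le Ct$ and $\|A(\zeta-\mathbf 1)\|^2\le CLt$.

For $k\in\mathcal A'$, put $\nu_k'=\zeta_k\nu_k$ and $\tau_k'=\tau_k/\zeta_k$, and let $S'=S_{\mathcal A',\tau'}$. Lemma 1 gives $X_k^\top u=\tau_k'\nu_k'$. These are the normal equations of (2.1) for the response $u+A\zeta=y+A(\zeta-\mathbf 1)$. Hence $S'(y+A(\zeta-\mathbf 1))=A\zeta$. Since $\hat f=A\mathbf 1$,
$$
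S'y-\hat f=(I-S')A(\zeta-\mathbf 1).
$$
The result follows from $\|I-S'\|_{\rm op}\le1$. ∎

### A.2 Proof of Theorem 2

Apply Lemma 2 with $f=f^0$ and $a=\pm1/16$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we have $\psi_a(S)\le a\operatorname{tr}S$. Thus, with probability at least $1-6e^{-x}$, every ridge smoother on $N$ groups satisfies
$$
|\langle\varepsilon,\theta_S\rangle-\operatorname{tr}S|\le\tfrac14\|\theta_S\|^2+128NL+Cx. \tag{A.15}
$$
After subtracting $\frac12\|\varepsilon\|^2$, the criterion (2.2) equals
$$
\tfrac12\|\theta_S\|^2-(\langle\varepsilon,\theta_S\rangle-\operatorname{tr}S)+128NL.
$$
By (A.15), this lies between $\frac14\|\theta_S\|^2-Cx$ and $\frac34\|\theta_S\|^2+256NL+Cx$. Therefore, simultaneously for all $S$,
$$
\|\tilde f-f^0\|^2\le3\|Sy-f^0\|^2+1024NL+Cx.
$$

Take $x=\log(12/\delta)$. Apply Theorem 1 to each $\hat f_j$, with a fixed center $f_j$ and failure probability $\delta/(2M)$, and insert the resulting smoothers. With probability at least $1-\delta$, for all $j$,
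$$
\|\tilde f-f^0\|^2\le6\|\hat f_j-f^0\|^2+CL\left[\|\hat f_j-f_j\|^2+\log(eM/\delta)\right].
$$
The choice $f_j=f^0$ gives (3.1). For (3.2), take $M=1$ and $f_1=\operatorname E\hat f$, and integrate the tail bound. ∎

### A.3 Proof of Theorem 3

The projection $P$ onto the span of $N$ groups is a ridge smoother with $\operatorname{tr}P\le Np_{\max}$. Also, $q\le gp_{\max}$ implies $L\le2\Lambda$. Hence (A.15) gives
$$
|\langle\varepsilon,\theta_P\rangle|\le\tfrac14\|\theta_P\|^2+257N\Lambda+Cx.
$$
Group subset minimizes $\frac12\|y-Py\|^2+257N\Lambda$ over these projections. As in Appendix A.2, it follows that for every such $P$,
$$
\|\hat f_{\rm GS}-f^0\|^2\le3\|(I-P)f^0\|^2+3\|P\varepsilon\|^2+C(N\Lambda+x).
$$
A second application of (A.15), with $f^0$ replaced by zero, gives $\|P\varepsilon\|^2\le C(N\Lambda+x)$ for every $P$. Take $x=\log(24/\delta)$, so that both applications hold with probability at least $1-\delta/2$.

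Apply Theorem 1 to each $\hat f_j$ with $f=f^0$ and failure probability $\delta/(2M)$. Let $P$ project onto the span of the groups used by the resulting smoother $S$. Then $N\le Ct$ and $\|(I-P)f^0\|^2\le\|Sy-f^0\|^2\le CLt$. The claim follows. ∎

### A.4 Proof of Theorem 4

Put $m=4\lceil\Lambda^3\rceil$ and
$$
\mu^2=\frac{\Lambda}{64},\qquad\lambda_0=\frac{\mu^2}{8},\qquad\lambda_1=\sqrt m,\qquad\alpha=\frac1{6m},\qquad T=72m^3.
$$
If the constant in $g\ge Cd^{12}$ is large enough, then $m\le g^{1/4}$, $\Lambda\ge256$, and $6\log m\le\lambda_0$.

**Construction.** The design has three mutually orthogonal blocks. The vectors $v,z_k,w,z_j'$ and all additional columns below are orthonormal.

- Block 1 has $m$ groups. Group $k$ consists of $(v+z_k)/\sqrt2$ and $d-1$ private columns. The signal is $\mu\sum_k(v+z_k)/\sqrt2$.
- Block 2 has groups $j=0,\dots,m^2$, which share $d-1$ columns. The remaining column is $w$ for $j=0$ and $\sqrt{1-\alpha^2}\,w+\alpha z_j'$ otherwise. The signal is $Tw$.
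- Block 3 has the remaining groups, of which there are at least $g/2$. They are mutually orthogonal and carry no signal.

Let $\varepsilon_0$ be the projection of $\varepsilon$ onto the span of $v,z_1,\dots,z_m$. With probability at least $0.9$, all of the following hold.

(a) The noise in the span of each group has squared norm at most $6\Lambda$.

(b) We have $\|\varepsilon_0\|^2\le2m$, and the noise in the span of block 2 has norm at most $2m$.

(c) We have $\max_j\langle\varepsilon,z_j'\rangle^2\le6\log m$, and at least $m^2/50$ indices satisfy $\langle\varepsilon,z_j'\rangle\ge2$.

(d) At least $m/2$ groups of block 3 have noise of squared norm at least $\Lambda/4$. Call these groups *noisy*.

Statements (a)–(c) follow from Gaussian and chi-squared tail bounds and the law of large numbers. For (d), we have $\operatorname P(\chi_d^2\ge\Lambda/4)\ge g^{-1/3}$ for large $g$. This follows from the Paley–Zygmund inequality if $d\ge\log g$, and from the tail of one coordinate otherwise. The number of noisy groups is therefore binomial with mean at least $g^{2/3}/2$.

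The penalized problems separate across blocks. Let $\theta_i$ denote the error of the fit in block $i$.

**Part 1.** By (a) and $\lambda_1^2\ge6\Lambda$, the fit in block 3 is zero.

In block 1, write $\nu_k=(\mu+\delta_k,\gamma_k)$, and let $\varepsilon_k$ be the noise in the private columns. Put
$$
e_k:=\lambda_1-\sqrt{\lambda_1^2-\|\varepsilon_k\|^2}\in[0,6\Lambda/\sqrt m].
$$
Cauchy–Schwarz gives $\lambda_1\|\nu_k\|\ge(\lambda_1-e_k)(\mu+\delta_k)+\langle\varepsilon_k,\gamma_k\rangle$. Let $K$ count the inactive groups. Comparing the objective with its value at the true coefficients gives
$$
\tfrac12\|\theta_1\|^2\le\|\varepsilon_0\|\|\theta_1\|-\lambda_1\sum_k\delta_k+\sum_ke_k\delta_k+\mu\sum_ke_k+\lambda_0K.
$$
We have $(\sum_k\delta_k)^2+\sum_k\delta_k^2\le2\|\theta_1\|^2$ and $K\mu^2\le\sum_k\delta_k^2$. Hence $\lambda_0K\le\|\theta_1\|^2/4$. Also, $\sum_ke_k^2\le36\Lambda^2\le m$ and $\mu\sum_ke_k\le m$. It follows that $\frac14\|\theta_1\|^2\le C\sqrt m\,\|\theta_1\|+m$, so $\|\theta_1\|^2\le Cm$.

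In block 2, the component of the fit along $w$ gives
$$
\sum_j\|\nu_j\|\ge T-\|\theta_2\|. \tag{A.16}
$$
If $N$ groups are active, then $\theta_2$ lies in the span of group $0$ and at most $N$ of the $z_j'$. By (a) and (c), $\langle\varepsilon,\theta_2\rangle\le\frac14\|\theta_2\|^2+6\Lambda+N\lambda_0$. Comparison with the true coefficients gives
$$
\tfrac14\|\theta_2\|^2\le6\Lambda+\lambda_0+\lambda_1\|\theta_2\|.
$$
Thus $\|\theta_2\|^2\le Cm$.

**Part 2.** A group subset fit is the projection onto a set of groups that minimizes the residual sum of squares among sets of its size. Let $\ell$ be its squared error.

If it omits at least $m/4$ groups of block 1, then $\ell\ge m\mu^2/8$. If it includes at least $m/4$ noisy groups, then $\ell\ge m\Lambda/16$. Otherwise, exchange $m/4$ selected groups of block 1 for $m/4$ unselected noisy groups. The residual sum of squares changes in three places.

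- In block 3, it falls by at least $m\Lambda/16$.
- In the private columns of the dropped groups, it rises by at most $\ell$, since the noise fitted there was part of the error.
- In the span of $v,z_1,\dots,z_m$, its new value is at most $2\|\varepsilon_0\|^2+m\mu^2$. To see this, put coefficient $2\mu$ on the first columns of $m/2$ of the remaining groups.

Optimality implies $m\Lambda/16\le\ell+4m+m\Lambda/64$, so $\ell\ge m\Lambda/32$. In every case $\ell\ge cm\Lambda$.

**Part 3.** Consider group lasso on block 2 with any $\lambda\ge0$. We may assume $\|\theta_2\|\le m$, since otherwise the claim is immediate. The residual $u$ in this block then has norm at most $3m$.

The optimality conditions give $\|X_j^\top u\|\le\lambda$ and $\langle u,X_j\nu_j\rangle=\lambda\|\nu_j\|$. Some group is active because $T>m$, so $\lambda\le3m$. Summing the equalities and using (A.16),
$$
T\langle u,w\rangle+\langle u,\theta_2\rangle\ge\lambda(T-m),\qquad\text{so}\qquad\langle u,w\rangle\ge\lambda-6m^2/T.
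$$
Group $j\geq1$ satisfies $\sqrt{1-\alpha^2}\,\langle u,w\rangle+\alpha\langle u,z_j'\rangle\le\lambda$. Hence
$$
\langle u,z_j'\rangle\le\frac{6m^2}{\alpha T}+3m\alpha=1.
$$
It follows that $\langle\theta_2,z_j'\rangle\ge\langle\varepsilon,z_j'\rangle-1$ for all $j\geq1$. By (c), $\|\theta_2\|^2\ge m^2/50$.

Since $m$ is of order $\Lambda^3$, the three parts give the theorem. ∎
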